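\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{insight}{Insight}
\newtheorem{openquestion}{Open Question}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\W}{\mathcal W}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Vol}{Vol}
\DeclareMathOperator{\Var}{Var}

\title{\bf The Smallest Fibers of Statistically Meaningful Geometry: Sharp Lower Bounds on Vertical Volume}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\tableofcontents

\begin{abstract}
Cheng, Niu, Tong and Yau base their account of gauge symmetry breaking on a collapse of the Fisher--Rao volume of a \textbf{vertical fiber}, the set of distributions with prescribed feature means. How small can this volume be?

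Consider $n$ outcomes and $d$ features, so that a fiber has dimension $m=n-1-d$. Let $R$ be its volume divided by that of the $m$-dimensional probability simplex. We prove that every fiber through a distribution $f$ satisfies $R^2\ge(m+1)^m f_{(1)}\cdots f_{(m)}$, where $f_{(1)}\le f_{(2)}\le\cdots$ are the probabilities of $f$. We find all equality cases, and for every $f$ we construct features that attain the bound within a factor $\sqrt e/f_{(1)}$. In particular, \textbf{in every dimension and codimension, the central sections of the simplex with least Fisher--Rao volume are exactly those parallel to a face}. We also show that the normalized least eigenvalue of the structural Fisher matrix is at most $R^{2/m}$, with optimal exponent and constant. The proof combines a periodic Hamiltonian flow with an estimate of its flux near the boundary of the fiber.
\end{abstract}

\section{Introduction: How Small Can a Fiber Be?}

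\subsection{The Collapse of Vertical Volume}

In Statistically Meaningful Geometry (SMG) \cite{CNTY}, a distribution $f$ is observed through the means of features $s_1,\dots,s_d$. The distributions sharing these means form the vertical fiber, which inherits a metric $g_V$ from the Fisher--Rao metric. The covariance matrix $G_f$ of the features is the structural Fisher matrix. Section 4.5 of \cite{CNTY}, which treats fibers of finite dimension, asserts that $\det g_V$ tends to zero under persistent misspecification and that this makes $G_f$ singular. A gauge symmetry break then adds one feature and removes one vertical dimension.

No rates are given for these steps, and two points need attention before rates can be discussed. First, $\det g_V$ can be rescaled at will by changing coordinates. We use instead the invariant quantity $\int\sqrt{\det g_V}$, the total volume of the fiber. This is the normalizing constant of Jeffreys' prior, whose logarithm appears in the minimax redundancy and stochastic complexity of regular models \cite{CB,Ris}. Second, the argument in \cite{CNTY} that passes from $g_V$ to $G_f$ rests on an upper bound for $\det G_f\cdot\det g_V$. Such a bound does not force one factor to vanish with the other, so a different argument is needed.

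We determine how small the total volume can be on a finite sample space, and how strongly a small volume constrains $G_f$. We use the definitions of \cite{CNTY} but none of its theorems.

\subsection{Central Sections in the Fisher--Rao Metric}

A fiber is an affine section of the probability simplex, so our question is a slicing problem. The model result is Vaaler's theorem \cite{Vaa}: in every codimension, the central sections of a cube parallel to a face have least Euclidean volume. The simplex is harder because it is not centrally symmetric. For Euclidean volume and hyperplane sections, Tang \cite{Tang} proved an asymptotically sharp lower bound, and Ambrus and G\'argy\'an \cite{AG} recently proved that the sections parallel to a facet are minimal.

These results do not settle the statistical problem. The Fisher--Rao volume element is unbounded, and freezing it at the center underestimates the volume of the simplex itself by a factor exponential in the dimension. Dowty \cite{Dow} bounded Fisher--Rao volumes of logistic regression models, which are exponential families. For affine sections we know of no earlier sharp lower bound, even for hyperplanes.

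Let $R$ be the volume of an $m$-dimensional fiber relative to that of the $m$-dimensional simplex. We show that a fiber through the uniform distribution on $n$ outcomes, defined by $d\ge1$ features, has
\[
R\ \ge\ \Big(1-\frac dn\Big)^{m/2}\ >\ e^{-d/2}.
\]
The first inequality is attained for every $n$ and $d$.

\subsection{Measuring Volume with Periodic Orbits}

Our starting point comes from pluripotential theory. Every convex body carries a Finsler metric, the Baran metric, whose dual unit balls have a total volume depending only on the dimension. For symmetric bodies this is due to Bedford and Taylor \cite{BT}; see also Baran \cite{Bar}. The general case is due to Burns, Levenberg, Ma'u and R\'ev\'esz \cite{BLMR}, who identify the metric through the maximal inscribed ellipses of Sarantopoulos \cite{Sar}.

We build a smooth Hamiltonian version of this structure, in which every orbit projects to an ellipse and has period $2\pi$. The main new step is an averaged comparison between the Baran and Fisher--Rao metrics with the sharp constant. We obtain it by following the orbits to the boundary, in the spirit of Santal\'o's formula \cite{San}, and integrating by parts in the normal momentum. The proofs are self-contained.

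\subsection{Contributions and Paper Structure}

\begin{itemize}
\item \textbf{Section 2} describes fibers as polytopes with an explicit metric.
\item \textbf{Section 3} constructs the periodic flow and expresses vertical volume as an average over phase space.
\item \textbf{Section 4} proves the \textit{Boundary Flux Lemma} and the averaged comparison.
\item \textbf{Section 5} proves the main result, the \textit{Minimal Vertical Volume Theorem} (Theorem~\ref{thm:main}), and constructs nearly minimal fibers through every distribution. It also shows that zonal harmonics minimize nodal volume in degree two.
\item \textbf{Section 6} proves the \textit{Sharp Coupling Theorem} between vertical volume and $G_f$.
\item \textbf{Section 7} states two open questions.
\end{itemize}

\section{The Basic Objects: Vertical Fibers as Polytopes}

\subsection{The Relative Vertical Volume}

Let $\mathcal M$ be the set of strictly positive probability vectors on $\Omega=\{1,\dots,n\}$, with the Fisher--Rao metric $\sum_i dp_i^2/p_i$. Let $s=(s_1,\dots,s_d)$ be real functions on $\Omega$ such that $1,s_1,\dots,s_d$ are linearly independent. Throughout, $d\ge1$ and $m=n-1-d\ge1$.

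\begin{definition}[Fiber and Relative Volume]
The fiber through $f\in\mathcal M$ and its relative volume are
\[
\F_f=\{p\in\mathcal M:\E_p s=\E_f s\},\qquad
R(f)=\frac{\Vol(\F_f)}{V_m},\qquad
V_m=\frac{\pi^{(m+1)/2}}{\Gamma(\frac{m+1}2)}.
\]
\end{definition}

Here $V_m$ is the Fisher--Rao volume of the simplex on $m+1$ outcomes. Every $m$-dimensional affine section of $\mathcal M$ is a fiber for some choice of features. If $\omega_m$ is the volume of the Euclidean unit ball in $\R^m$, the duplication formula gives
\begin{equation}\label{eq:dup}
m!\,\omega_mV_m=(2\pi)^m .
\end{equation}

\subsection{Affine Systems and Their Rescaling}

\begin{definition}[Affine System]
An affine system is a list of functions $\ell_i(x)=b_i+a_i\cdot x$ on $\R^m$, $1\le i\le N$, with $a_i\ne0$ and $b_i>0$, such that $P=\{x:\ell_i(x)>0\text{ for all }i\}$ is bounded. Its metric and volume are
\[
g(x)=\sum_i\frac{a_ia_i^T}{\ell_i(x)},\qquad
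\Vol(\ell)=\int_P\sqrt{\det g(x)}\,dx .
\]
\end{definition}

Repeated and redundant functions are allowed. Metrics of this form also occur in Guillemin's description of toric manifolds \cite{Gui}. In affine coordinates on $\F_f$ centered at $f$, the nonconstant probabilities $p_i$ form an affine system, and its metric is $g_V$.

\begin{lemma}[Rescaling]\label{lem:scale}
Replace each $\ell_i$ by $\gamma_i\ell_i$, where $\gamma_i>0$. Then $\Vol(\ell)^2$ is multiplied by a factor between the product of the $m$ smallest $\gamma_i$ and the product of the $m$ largest.
\end{lemma}

\begin{proof}
The domain is unchanged. By the Cauchy--Binet formula, the new determinant is
\begin{equation}\label{eq:CB}
\sum_{|I|=m}\det(a_i:i\in I)^2\prod_{i\in I}\frac{\gamma_i}{\ell_i(x)} .
\end{equation}
Compare term by term with the case $\gamma_i=1$. All these volumes are finite, since the square root of each term is integrable over $P$.
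\end{proof}

\section{The Periodic Flow on the Phase Space of a Fiber}

\subsection{The Hamiltonians $H_\eps$}

Fix an affine system and write $p_i=\ell_i(x)$. Since $P$ is bounded, no $x\neq0$ has $a_i\cdot x\ge0$ for all $i$. Hence the $a_i$ span $\R^m$ and, by linear programming duality, the cone
\[
\W=\Big\{w\in(0,\infty)^N:\sum_i w_ia_i=0\Big\}
\]
is nonempty. For $w\in\W$,
\begin{equation}\label{eq:const}
\sum_i w_i\ell_i(x)=w\cdot b\qquad\text{for all }x\in\R^m .
\end{equation}
For any positive vector $w$, put $M_w=\sum_i w_ia_ia_i^T/p_i$. Weighted least squares gives
\begin{equation}\label{eq:LS}
\xi^TM_w^{-1}\xi=\min\Big\{\sum_i\frac{p_i\zeta_i^2}{w_i}:\ \sum_i\zeta_ia_i=\xi\Big\}.
\end{equation}
When all $w_i=1$, this is the squared dual Fisher--Rao norm $\|\xi\|^2=\xi^Tg(x)^{-1}\xi$.

\begin{definition}[The Hamiltonians]
For $\eps\ge0$ and $(x,\xi)\in P\times\R^m$, let
\begin{equation}\label{eq:H}
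H_\eps(x,\xi)=\inf\Big\{\frac12\sum_i\Big(\frac{p_i\zeta_i^2+\eps^2/p_i}{w_i}+w_ip_i\Big):\ w\in\W,\ \sum_i\zeta_ia_i=\xi\Big\}.
\end{equation}
\end{definition}

We have $H_\eps\downarrow H_0$ as $\eps\downarrow0$. Minimizing over $\zeta$ and then over the scale of $w$ gives
\begin{equation}\label{eq:H0}
H_0(x,\xi)^2=\inf\{\xi^TM_w^{-1}\xi:\ w\in\W,\ w\cdot b=1\}\ \ge\ (\min_i b_i)\,\|\xi\|^2,
\end{equation}
where the inequality uses $w_i\le1/b_i$. The objective in \eqref{eq:H} is jointly convex in $(w,\zeta)$, so $H_0(x,\cdot)$ is convex. By \eqref{eq:H0} it is a norm, and its dual norm satisfies
\begin{equation}\label{eq:dual}
H_0^*(x,v)^2=\max\Big\{\sum_i w_i\frac{(a_i\cdot v)^2}{p_i}:\ w\ge0,\ \sum_iw_ia_i=0,\ w\cdot b=1\Big\}.
\end{equation}

\begin{lemma}[Optimality Conditions]\label{lem:opt}
Let $\eps>0$. The infimum \eqref{eq:H} has a unique minimizer. A feasible pair $(w,\zeta)$ is this minimizer if and only if there are $u,v\in\R^m$ such that, for all $i$,
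\begin{equation}\label{eq:L}
\zeta_i=\frac{w_i\,(a_i\cdot v)}{p_i},\qquad
\ell_i(x-u)^2-(a_i\cdot u)^2-(a_i\cdot v)^2=\frac{\eps^2}{w_i^2}.
\end{equation}
The quantities $w,\zeta,u,v$ and $H_\eps$ are smooth functions of $(x,\xi)$, and
\begin{equation}\label{eq:grad}
\nabla_\xi H_\eps=v,\qquad
\nabla_xH_\eps=\frac12\sum_ia_i\Big(\frac{\zeta_i^2-\eps^2/p_i^2}{w_i}+w_i\Big).
\end{equation}
\end{lemma}

\begin{proof}
The objective has compact sublevel sets in $(0,\infty)^N\times\R^N$. The Hessian of its $i$-th term in $(w_i,\zeta_i)$ has positive diagonal and determinant $\eps^2/w_i^4$, so it is positive definite. The constraints are linear and of full rank. Thus the minimizer is unique and is characterized by the Lagrange conditions. It is smooth, together with its multipliers, by the implicit function theorem.

Put $q_i=(p_i\zeta_i^2+\eps^2/p_i)/w_i^2$. The Lagrange conditions are
\[
p_i\zeta_i/w_i=a_i\cdot v,\qquad \tfrac12(p_i-q_i)=a_i\cdot u .
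\]
Given the first, $p_iq_i=(a_i\cdot v)^2+\eps^2/w_i^2$. Also $\ell_i(x-u)^2-(a_i\cdot u)^2=p_i(p_i-2a_i\cdot u)$. The two conditions are therefore equivalent to \eqref{eq:L}. Formula \eqref{eq:grad} is the envelope theorem.
\end{proof}

For $\eps>0$, the symbols $w,\zeta,u,v,q$ will refer to this minimizer. We set
\[
c_i=\ell_i(x-u)=\tfrac12(p_i+q_i)>0 .
\]
Then \eqref{eq:const} gives
\begin{equation}\label{eq:Hw}
H_\eps=\sum_iw_ic_i=w\cdot b .
\end{equation}
Since $x-u\in P$, the numbers $c_i,p_i,q_i$ are bounded by a constant depending only on the system. So is $v$, because $(a_i\cdot v)^2\le p_iq_i$. Together with $H_\eps\ge H_0$ and \eqref{eq:H0}, this justifies every integration by parts in $\xi$ below.

\subsection{Elliptical Orbits}

\begin{theorem}[Periodicity of the Flow]\label{thm:flow}
For $\eps>0$, every solution of $\dot x=\nabla_\xi H_\eps$, $\dot\xi=-\nabla_xH_\eps$ exists for all time and is $2\pi$-periodic. Along it, $w_i$ and $c_i$ are constant. Each $p_i$ oscillates sinusoidally, with unit frequency, between values $p_i^-\le p_i^+$ satisfying
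\begin{equation}\label{eq:pm}
p_i^++p_i^-=2c_i,\qquad p_i^+p_i^-=\eps^2/w_i^2 .
\end{equation}
\end{theorem}

\begin{proof}
Take $w,u,v$ at the initial point $(x,\xi)$ and define
\[
u(t)=u\cos t+v\sin t,\qquad v(t)=\dot u(t),\qquad x(t)=x-u+u(t).
\]
Then $p_i(t)=c_i+a_i\cdot u(t)$, and \eqref{eq:L} gives \eqref{eq:pm}. In particular $x(t)\in P$.

Set $\zeta_i(t)=w_i\dot p_i(t)/p_i(t)$ and $\xi(t)=\sum_i\zeta_i(t)a_i$. The quantities $x(t)-u(t)$ and $(a_i\cdot u(t))^2+(a_i\cdot v(t))^2$ are constant, so \eqref{eq:L} holds at all times. Hence $(w,\zeta(t))$ is the minimizer at $(x(t),\xi(t))$, and $\dot x=v(t)=\nabla_\xi H_\eps$. Finally $\ddot p_i=\frac12(q_i-p_i)$, so
\[
\dot\zeta_i=\frac{w_iq_i}{2p_i}-\frac{w_i}2-\frac{\zeta_i^2}{w_i}
=-\frac12\Big(\frac{\zeta_i^2-\eps^2/p_i^2}{w_i}+w_i\Big).
\]
By \eqref{eq:grad}, $\dot\xi=-\nabla_xH_\eps$.
\end{proof}

Write $\langle F\rangle$ for the average of $F$ over one period. From \eqref{eq:pm},
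\begin{equation}\label{eq:avg}
\langle q_i\rangle=c_i,\qquad
\langle1/p_i\rangle=(p_i^+p_i^-)^{-1/2}=w_i/\eps .
\end{equation}
The flow preserves $dx\,d\xi$ and $H_\eps$. We may therefore replace $F$ by $\langle F\rangle$ when integrating against a function of $H_\eps$. Double integrals are taken over $P\times\R^m$ with respect to $dx\,d\xi$.

\subsection{The Total Phase Volume}

\begin{theorem}[Phase Volume Identity]\label{thm:phase}
For $\eps\ge0$ and $\alpha>0$,
\[
\iint e^{-\alpha(H_\eps-N\eps)}=(2\pi/\alpha)^m .
\]
\end{theorem}

\begin{proof}
The case $\eps=0$ follows from the others by monotone convergence. Let $\eps>0$, put $K=H_\eps-N\eps$, and call the integral $Z(\alpha)$.

On $\{H_\eps\le h\}$, equations \eqref{eq:Hw} and \eqref{eq:H} give
\[
w_i\le h/b_i,\qquad p_i\ge\eps^2b_i/(2h^2),\qquad |\zeta_i|\le2h^2/(\eps b_i).
\]
This set is therefore compact and has volume $O(h^{2m})$. Hence $Z$ is finite and differentiable.

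Integration by parts in $\xi$ gives $\alpha\iint(\xi\cdot v)e^{-\alpha K}=mZ$. Moreover,
\[
\xi\cdot v=\sum_i\frac{p_i\zeta_i^2}{w_i}=\sum_i\Big(w_iq_i-\frac{\eps^2}{w_ip_i}\Big),
\]
so $\langle\xi\cdot v\rangle=K$ by \eqref{eq:avg}. Thus $-\alpha Z'=mZ$, and $\alpha^mZ(\alpha)$ is constant.

We find the constant by letting $\alpha\to\infty$. By \eqref{eq:L}, $w_ic_i\ge\eps$. So $K\ge0$, with equality exactly when $u=v=0$. This occurs exactly when $\xi=0$ and $\sum_ia_i/\ell_i(x)=0$, that is, at $(x_*,0)$ where $x_*$ is the unique maximizer of $\sum_i\log\ell_i$. Let $M_*$ be the value of $M_w$ there.

We have $\nabla_\xi H_\eps=M_w^{-1}\xi$. When $\xi=0$, we also have $v=0$, $\zeta=0$ and $\nabla_xH_\eps=M_wu$. In that case the constraint $\sum_iw_ia_i=0$ reads
\[
\sum_ia_i\big(\ell_i(x-u)^2-(a_i\cdot u)^2\big)^{-1/2}=0 .
\]
Differentiating at $x_*$, where $u=0$, shows that $D_xu$ is the identity there. The Hessian of $K$ at $(x_*,0)$ is therefore $\operatorname{diag}(M_*,M_*^{-1})$, which is positive definite with determinant $1$. Laplace's method gives $\alpha^mZ(\alpha)\to(2\pi)^m$.
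\end{proof}

\begin{remark}[Relation to Known Identities]
The linear program \eqref{eq:dual} is dual to the maximal inscribed ellipse problem, so $H_0^*$ is the Baran metric of $P$. The case $\eps=0$ of Theorem~\ref{thm:phase} is thus the total mass formula contained in \cite[Theorem 1.1]{BLMR}. The case $\eps>0$ is an instance of exact stationary phase for circle actions \cite{DH}. Neither identification is needed below.
\end{remark}

Let $\nu$ be the probability measure $(2\pi)^{-m}e^{-H_0}\,dx\,d\xi$. For $\xi\neq0$, put
\[
Y=\|\xi\|^2/H_0(x,\xi)^2 .
\]

\begin{corollary}[Volume as a Phase Average]\label{cor:avg}
For every affine system,
\begin{equation}\label{eq:Y}
\frac{\Vol(\ell)}{V_m}=\E_\nu Y^{-m/2},\qquad
\E_\nu\|\xi\|^2=m(m+1)\,\E_\nu Y .
\end{equation}
In addition:
\begin{enumerate}
\item[(a)] If $\sup_P\ell_i\ge\beta>0$ for all $i$, then $\Vol(\ell)\ge\beta^{m/2}V_m$.
\item[(b)] If $\sum_i\ell_i$ is a constant $L$, then $\Vol(\ell)\le L^{m/2}V_m$.
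\end{enumerate}
\end{corollary}

\begin{proof}
By \eqref{eq:dup},
\[
\iint e^{-\|\xi\|}=m!\,\omega_m\Vol(\ell)=(2\pi)^m\Vol(\ell)/V_m .
\]
The function $Y$ is constant along rays in $\xi$. Radial integration gives
\[
\iint e^{-\|\xi\|}=\iint Y^{-m/2}e^{-H_0},\qquad
\iint YH_0^2e^{-H_0}=m(m+1)\iint Ye^{-H_0},
\]
which proves \eqref{eq:Y}.

In case (a), \eqref{eq:const} shows that $w_i\le1/\beta$ whenever $w\in\W$ and $w\cdot b=1$. So $Y\le1/\beta$ by \eqref{eq:H0}. In case (b), the choice $w_i=1/L$ is admissible in \eqref{eq:H0}, so $Y\ge1/L$.
\end{proof}

\section{The Boundary Flux and the Comparison of Metrics}

By \eqref{eq:Y} and Jensen's inequality, a lower bound on volume follows from an upper bound on $\E_\nu\|\xi\|^2$. The natural estimate for $\|\xi\|^2$ is quadratic in $w$, whereas the energy \eqref{eq:Hw} is linear in $w$. This section relates the two.

\subsection{The Flux Through a Thin Layer}

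\begin{definition}[General Position]
An affine system is in general position if, at each $x\in\overline P$, the vectors $a_j$ with $\ell_j(x)=0$ are linearly independent.
\end{definition}

Let $\E_\eps$ denote expectation for the probability density $(2\pi)^{-m}e^{N\eps-H_\eps}$. By Theorem~\ref{thm:phase}, $H_\eps-N\eps$ has the Gamma distribution with shape $m$ and scale $1$. Thus $\E_\eps H_\eps=m+N\eps$, and each moment of $H_\eps$ is bounded for $\eps\le1$.

\begin{lemma}[Boundary Flux]\label{lem:flux}
For a system in general position and every index $i$,
\[
\limsup_{\eps\downarrow0}\ \E_\eps\big[w_i^2c_i-w_i\big]\le0 .
\]
\end{lemma}

\begin{proof}
Constants $C$ depend only on the system. By compactness, there is $\kappa_0\in(0,1]$ such that for every $x\in P$ the vectors indexed by $I(x)=\{j:\ell_j(x)\le4\kappa_0^2\}$ are linearly independent. Assume $\kappa:=\sqrt\eps\le\kappa_0$. Write $H=H_\eps$ and
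\[
\Phi=w_i^2c_i-w_i,\qquad
y_j=\frac{a_j\cdot v}{\sqrt{p_j}},\qquad
\chi=\mathbf 1\{\kappa\le\sqrt{p_i}\le2\kappa\}.
\]
For every $j$,
\begin{equation}\label{eq:bounds}
w_j\le CH,\qquad y_j^2\le q_j\le C,\qquad \zeta_j=w_jy_j/\sqrt{p_j}.
\end{equation}

\medskip\noindent\textbf{Step 1: Integration by parts in the normal momentum.}
Fix $x$ with $\chi=1$, so that $i\in I(x)$. Choose $z\in\R^m$, depending only on $i$ and the set $I(x)$, with $a_i\cdot z=1$ and $a_j\cdot z=0$ for the other $j\in I(x)$. Only finitely many vectors $z$ are used. Define
\[
\sigma=\sqrt{p_i}\;z\cdot\xi
=w_iy_i+\sqrt{p_i}\sum_{j\notin I(x)}(a_j\cdot z)\,\zeta_j .
\]
By \eqref{eq:bounds}, $|\sigma-w_iy_i|\le C\kappa H$.

The directional derivative $\partial=p_i^{-1/2}\,a_i\cdot\nabla_\xi$ satisfies $\partial\sigma=1$ and $\partial H=y_i$. Integrating $\partial(\frac12\sigma|\sigma|e^{-H})$ in $\xi$, and then in $x$, gives
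\[
\E_\eps\big[\chi\,(\tfrac12\sigma|\sigma|\,y_i-|\sigma|)\big]=0 .
\]
Replacing $\sigma$ by $w_iy_i$, we obtain
\[
\E_\eps\big[\chi\,|y_i|\,(\tfrac12w_i^2y_i^2-w_i)\big]\le C\kappa\,\E_\eps[\chi(1+H^2)].
\]
The definitions of $q_i$ and $c_i$ give
\[
w_i^2c_i=\tfrac12w_i^2y_i^2+\tfrac12w_i^2p_i+\frac{\eps^2}{2p_i}.
\]
Where $\chi=1$, the last two terms are at most $C\kappa^2(1+H^2)$. Hence
\begin{equation}\label{eq:layer}
\E_\eps[\chi\,|y_i|\,\Phi]\le C\kappa\,\E_\eps[\chi(1+H^2)]\le C\kappa\,(\E_\eps\chi)^{1/2}.
\end{equation}
Since $H\ge H_0$ and $e^{-H_0}$ is integrable,
\[
\E_\eps\chi\le C\iint\mathbf 1\{\ell_i\le4\kappa^2\}\,e^{-H_0}\longrightarrow0 .
\]

\medskip\noindent\textbf{Step 2: Averaging along orbits.}
The function $\Phi$ is constant on each orbit, and $y_i=2\frac d{dt}\sqrt{p_i}$. Define $\theta\in[0,1]$ so that $\kappa\theta$ is the length of
\[
\Big[\sqrt{p_i^-},\sqrt{p_i^+}\Big]\cap[\kappa,2\kappa].
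\]
During one period, $\sqrt{p_i}$ crosses this interval once in each direction. Therefore $\langle\chi|y_i|\rangle=2\kappa\theta/\pi$, and \eqref{eq:layer} gives $\limsup\E_\eps[\theta\Phi]\le0$.

\medskip\noindent\textbf{Step 3: Orbits that do not cross the whole layer.}
We always have $\Phi\le w_i^2p_i^+$. If $\theta<1$, then $p_i^+<4\kappa^2$ or $p_i^->\kappa^2$. In the first case $\Phi\le C\kappa^2H^2$. In the second, \eqref{eq:pm} gives $\Phi\le\eps^2/p_i^-\le\kappa^2$. Thus $\E_\eps[(1-\theta)\Phi]\le C\kappa^2$. Adding this to the conclusion of Step 2 proves the lemma.
\end{proof}

\subsection{The Averaged Comparison}

\begin{theorem}[Averaged Metric Comparison]\label{thm:second}
Every affine system with all $b_i\ge1$ satisfies $\E_\nu Y\le1/(m+1)$.
\end{theorem}

\begin{proof}
By \eqref{eq:Y}, we must show that
\begin{equation}\label{eq:second}
\iint\|\xi\|^2e^{-H_0}\le m(2\pi)^m .
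\end{equation}
Suppose first that the system is in general position. By \eqref{eq:LS},
\[
\|\xi\|^2\le\sum_ip_i\zeta_i^2\le\sum_iw_i^2q_i .
\]
Using \eqref{eq:avg}, Lemma~\ref{lem:flux} and \eqref{eq:Hw} in turn,
\[
\E_\eps\|\xi\|^2\le\sum_i\E_\eps[w_i^2c_i]\le\sum_i\E_\eps w_i+o(1)\le\E_\eps H_\eps+o(1)=m+o(1).
\]
Monotone convergence gives \eqref{eq:second}.

Now take any system. For each linearly dependent family $(a_j)_{j\in I}$, fix a nontrivial relation $\sum_{j\in I}r_ja_j=0$. If these $\ell_j$ have a common zero, then $\sum_{j\in I}r_jb_j=0$. So general position holds whenever $b$ avoids finitely many hyperplanes.

Choose such vectors $b^{(k)}\to b$ with $b^{(k)}\ge b$. Their polytopes are bounded and contain $P$. At each point of $P\times\R^m$, the corresponding norms converge to $\|\xi\|$. Also $\limsup_kH_0^{(k)}\le H_0$, because the feasible set in \eqref{eq:H} does not depend on $b$ and the objective is continuous in $b$. Fatou's lemma gives \eqref{eq:second}.
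\end{proof}

\section{The Minimal Vertical Volume Theorem}

\subsection{The Extremal Property of the Simplex}

\begin{theorem}[Minimal Volume of an Affine System]\label{thm:poly}
Every affine system of the form $\ell_i(x)=1+a_i\cdot x$ satisfies
\[
\Vol(\ell)\ge(m+1)^{m/2}V_m .
\]
Equality holds if and only if $N=m+1$ and $\sum_ia_i=0$.
\end{theorem}

\begin{proof}
By \eqref{eq:Y}, Jensen's inequality and Theorem~\ref{thm:second},
\[
\Vol(\ell)/V_m=\E_\nu Y^{-m/2}\ge(\E_\nu Y)^{-m/2}\ge(m+1)^{m/2}.
\]
If $N=m+1$ and $\sum_ia_i=0$, then $x\mapsto\ell(x)/(m+1)$ maps $P$ bijectively onto the probability simplex and divides the metric by $m+1$. So equality holds.

Conversely, equality forces $Y=1/(m+1)$ almost everywhere. Passing to dual norms, $H_0^*(x,v)^2=v^Tg(x)v/(m+1)$ for almost every $x$ and all $v$. The maximum in \eqref{eq:dual} is attained at a vertex of a fixed polytope. For some vertex $w$, therefore,
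\[
\sum_i\Big(w_i-\frac1{m+1}\Big)\frac{(a_i\cdot v)^2}{1+a_i\cdot x}=0
\]
on a set of positive measure, and hence identically as a rational function of $(x,v)$.

Distinct vectors $a$ give distinct hyperplanes $1+a\cdot x=0$, and the pole along each must cancel. If $a$ occurs $k_a$ times in the list, this means $\sum_{i:a_i=a}w_i=k_a/(m+1)$. Summing over $a$ and using $\sum_iw_i=1$ gives $N=m+1$. Multiplying by $a$ before summing gives $\sum_ia_i=(m+1)\sum_iw_ia_i=0$.
\end{proof}

\subsection{The Lower Bound for Every Fiber}

Let $f_{(1)}\le\dots\le f_{(n)}$ be the probabilities of $f$ in increasing order, and put
\[
B_m(f)=\prod_{j=1}^m\sqrt{(m+1)f_{(j)}} .
\]

\begin{theorem}[Minimal Vertical Volume]\label{thm:main}
For every $f\in\mathcal M$ and every choice of $d$ features,
\[
R(f)\ge B_m(f).
\]
Equality holds if and only if $f$ takes its minimum value at every point of some set $J$ of $m+1$ outcomes and $\F_f=\{p\in\mathcal M:p_i=f_i\text{ for }i\notin J\}$.
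\end{theorem}

\begin{proof}
Let $J$ index the probabilities that are nonconstant on $\F_f$. In affine coordinates centered at $f$, the functions $\ell_i=p_i/f_i$, $i\in J$, form an affine system with $b_i=1$. Apply Theorem~\ref{thm:poly}, and then Lemma~\ref{lem:scale} with $\gamma_i=f_i$. This proves the inequality.

Equality requires $|J|=m+1$ and $\sum_{i\in J}a_i=0$. Any $m$ of these vectors are then independent, so every term of \eqref{eq:CB} is positive. Equality therefore also requires $\prod_{i\in I}f_i=f_{(1)}\cdots f_{(m)}$ for every $m$-element subset $I$ of $J$. It follows that $f$ is constant on $J$ and equals $f_{(1)}$ there. The fiber has dimension $m$ and only the coordinates in $J$ vary, so it has the stated form.

Conversely, such a fiber is a simplex of total mass $(m+1)f_{(1)}$. Its relative volume is $((m+1)f_{(1)})^{m/2}=B_m(f)$.
\end{proof}

\begin{corollary}[Minimal Central Sections]\label{cor:central}
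Every fiber containing the uniform distribution satisfies
\[
R\ge(1-d/n)^{m/2}>e^{-d/2}.
\]
The first inequality is an equality exactly when the fiber is obtained by fixing $d$ of the probabilities at $1/n$.
\end{corollary}

\begin{proof}
Take $f$ uniform in Theorem~\ref{thm:main}. Then use $m+1=n-d$ and $(1+d/(m+1))^m<e^d$.
\end{proof}

\begin{insight}[Half a Nat per Feature]
Suppose features are added one at a time, as in successive symmetry breaks, and consider the fiber through the uniform distribution. Whatever the features are, $\log(1/R)$ stays below half their number. The constant $1/2$ cannot be lowered, since $(1-d/n)^{m/2}\to e^{-d/2}$ as $n\to\infty$.
\end{insight}

\subsection{Nearly Minimal Fibers Through Every Distribution}

\begin{theorem}[Near Attainment]\label{thm:attain}
For every $f\in\mathcal M$ and $1\le d\le n-2$, there are $d$ features for which
\[
R(f)\le\frac{\sqrt e}{f_{(1)}}\,B_m(f).
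\]
\end{theorem}

\begin{proof}
Order the outcomes so that $f_1\le\dots\le f_n$. For $t\in\R^{m+1}$ with $\sum_jt_j=1$, put $S(t)=(m+1)\sum_{j\le m+1}f_jt_j$ and
\[
p_j=(m+1)f_jt_j\quad(j\le m+1),\qquad
p_k=\frac{f_k\,(1-S(t))}{f_{m+2}+\dots+f_n}\quad(k>m+1).
\]
The positive vectors of this form make up an $m$-dimensional affine section, hence a fiber. It contains $f$, at $t_j=1/(m+1)$. The last $d$ coordinates are proportional to one another and together contribute $dS^2/(1-S)$ to the metric. So the metric is that of the $m+2$ functions $(m+1)f_jt_j$ and $1-S$.

On the same domain, consider the functions
\[
\tilde\ell_j=(1+f_j)\,t_j\quad(1\le j\le m+1),\qquad
\tilde\ell_0=\frac{1-S}{m+1}.
\]
Their sum is $1+1/(m+1)$. If $\tilde\ell_0$ is constant we omit it, which only lowers the sum. Corollary~\ref{cor:avg}(b) gives $\Vol(\tilde\ell)\le\sqrt e\,V_m$.

To recover the fiber, we multiply $\tilde\ell_0$ by $m+1$ and each $\tilde\ell_j$ by at most $(m+1)f_j$. The product of any $m$ of these factors is at most
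\[
(m+1)^m\prod_{j=3}^{m+1}f_j=B_m(f)^2\,\frac{f_{m+1}}{f_1f_2}\le\frac{B_m(f)^2}{f_1^2}.
\]
Lemma~\ref{lem:scale} completes the proof.
\end{proof}

\subsection{Applications in Statistics and Geometry}

\begin{example}[A Zipf Distribution on a Large Vocabulary]
Let $f_i$ be proportional to $1/i$, and keep $d$ fixed as $n\to\infty$. Stirling's formula gives $B_m(f)^{2/m}\sim e/\log n$, while $(\sqrt e/f_{(1)})^{2/m}\to1$. Theorems~\ref{thm:main} and~\ref{thm:attain} give
\[
\inf_{s_1,\dots,s_d}R(f)^{2/m}\sim\frac e{\log n}.
\]
In the same way, they determine this infimum up to a factor $1+o(1)$ whenever $\log(1/f_{(1)})=o(m)$.
\end{example}

Gichev \cite[Section 3]{Gic} suggested that, in each degree, zonal harmonics may have the shortest nodal sets on $\mathbb S^2$. Corollary~\ref{cor:central} gives the corresponding statement in degree two on every sphere.

\begin{corollary}[Minimal Nodal Volume in Degree Two]
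Let $n\ge3$ and let $Q$ be a nonzero harmonic quadratic form on $\R^n$. Then
\[
\mathcal H^{n-2}\big(\{Q=0\}\cap\mathbb S^{n-1}\big)\ge2\,(1-1/n)^{(n-2)/2}\,\mathcal H^{n-2}(\mathbb S^{n-2}),
\]
where $\mathcal H^{n-2}$ is Hausdorff measure. Equality holds exactly when $Q$ is, after a rotation, a multiple of $nx_1^2-|x|^2$.
\end{corollary}

\begin{proof}
After a rotation, $Q=\sum_is(i)x_i^2$ with $\sum_is(i)=0$. Take $s$ as the only feature, so $m=n-2$. The map $p\mapsto(\sqrt{p_i})_i$ sends the fiber through the uniform distribution onto the part of the nodal set in the open positive orthant, and it halves lengths.

At least two of the $s(i)$ are nonzero, so $Q$ does not vanish identically on any coordinate hyperplane. These hyperplanes therefore meet the nodal set in a null set. The nodal volume is thus $2^{n-m}V_mR=2\mathcal H^m(\mathbb S^m)R$. Now apply Corollary~\ref{cor:central} with $d=1$.
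\end{proof}

\section{The Sharp Coupling of Vertical and Horizontal Collapse}

\subsection{Depth and the Normalized Fisher Eigenvalue}

The eigenvalues of $G_f$ change when the features are rescaled, while the fiber does not. We therefore normalize each combination of features by its range.

\begin{definition}[Depth and Normalized Least Eigenvalue]
Let $\mathcal L$ be the set of $\phi\in\operatorname{span}\{1,s_1,\dots,s_d\}$ with $\min\phi=0$ and $\max\phi=1$. Put
\[
\beta(f)=\min_{\phi\in\mathcal L}\E_f\phi,\qquad
\lambda(f)=\min_{\phi\in\mathcal L}\Var_f\phi
=\min_{z\ne0}\frac{z^TG_fz}{(\max z\cdot s-\min z\cdot s)^2}.
\]
\end{definition}

The set $\mathcal L$ is compact and is preserved by $\phi\mapsto1-\phi$, so $0<\beta(f)\le1/2$.

\subsection{The Coupling Inequality}

\begin{theorem}[Sharp Coupling]\label{thm:coupling}
For every $f\in\mathcal M$ and every choice of features,
\[
\lambda(f)\le\beta(f)\le R(f)^{2/m}.
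\]
For all $m,d\ge1$, there are features and distributions along which $R(f)\to0$, $\beta(f)=R(f)^{2/m}$ and $\lambda(f)/R(f)^{2/m}\to1$.
\end{theorem}

\begin{proof}
For $\phi\in\mathcal L$ we have $\Var_f\phi\le\E_f\phi^2\le\E_f\phi$. This gives the first inequality.

Write $\beta=\beta(f)$, fix an outcome $i$, and let $y=(\E_fs-\beta s(i))/(1-\beta)$. Regard each $\phi\in\mathcal L$ as an affine function on $\R^d$. Its value at $y$ is $(\E_f\phi-\beta\phi(i))/(1-\beta)\ge0$. These functions describe all supporting half-spaces of the convex hull of $s(\Omega)$, so $y=\E_hs$ for some probability vector $h$. The distribution $\beta\delta_i+(1-\beta)h$ then lies in the closure of $\F_f$. Thus $\sup_{\F_f}p_i\ge\beta$ for every $i$, and Corollary~\ref{cor:avg}(a) gives the second inequality.

For sharpness, take as features the indicators of the last $d$ outcomes. Give each of them mass $(1-\rho)/d$, and give the first $m+1$ outcomes total mass $\rho\le1/(d+1)$. The fiber is a simplex of mass $\rho$, so $R=\rho^{m/2}$.

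The members of $\mathcal L$ are the functions that are constant on each of these $d+1$ cells and have minimum $0$ and maximum $1$. Hence $\beta=\rho$. A function equal to $0$ and $1$ on cells of masses $A$ and $A'$ has variance at least $AA'/(A+A')$. Therefore
\[
\lambda\ge\frac{\rho(1-\rho)}{1+(d-1)\rho}.
\]
Let $\rho\to0$.
\end{proof}

\begin{insight}[The Rate of Coupled Collapse]
When vertical collapse is measured by total volume, it does force $G_f$ to become singular, as proposed in \cite{CNTY}. If $s(\Omega)$ has diameter $D$, then
\[
\lambda_{\min}(G_f)\le D^2R(f)^{2/m}.
\]
The exponent $2/m$ is optimal. To guarantee from volume alone that $\lambda(f)$ is below a small fixed level, one needs a relative volume exponentially small in the dimension of the fiber.
\end{insight}

\begin{example}[Horizontal Collapse Without Vertical Collapse]
Take the single feature $s=\mathbf 1_{\{1\}}-\mathbf 1_{\{2\}}$ and the fiber $p_1=p_2$. Merging the first two outcomes is an isometry onto the $m$-dimensional simplex, so $R=1$. Yet $G_f=2f_1$ takes arbitrarily small values on this fiber. A small $\lambda(f)$ therefore does not imply a small vertical volume.
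\end{example}

\section{Future Directions: Exact Minima and Stability}

Theorem~\ref{thm:main} gives the exact minimum when the $m+1$ smallest probabilities of $f$ coincide. For other distributions, a factor of at most $\sqrt e/f_{(1)}$ remains undetermined.

\begin{openquestion}[The Exact Minimum Away from the Center]
What is the infimum of $R(f)$ over all choices of $d$ features, for a general distribution $f$?
\end{openquestion}

The equality analysis uses only that $Y$ is constant. A quantitative version would have to control the geometry of a fiber when $Y$ is nearly constant.

\begin{openquestion}[Stability]
If a central section nearly attains the bound of Corollary~\ref{cor:central}, how close must it be to a section parallel to a face, uniformly in $n$?
\end{openquestion}

\end{document}
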